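# A SHORT PROOF THAT THE MINIMAL ERROR METHOD IS ORDER-OPTIMAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hanke proved that the minimal error conjugate gradient method, terminated by a rule based on the sum of the inverse squared residual norms, solves linear ill-posed problems in Hilbert spaces with order-optimal accuracy under every Hölder source condition. His argument rests on Nemirovskii's analysis of conjugate gradients and on the zeros of orthogonal polynomials. This note gives a short self-contained proof that needs neither. The main observation is that Landweber iterates with step size at most $\|T\|^{-2}$, where $T$ is the given operator, are convex combinations of minimal error iterates. Nemirovskii's error bound for exactly known operators follows as a corollary.

*Mathematics Subject Classification.* Primary 65J20; Secondary 65F10, 65J10.

*Key words and phrases.* Linear ill-posed problems, minimal error method, Landweber iteration, stopping rule, order-optimal error bounds.

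## 1. INTRODUCTION

An iterative method for a linear ill-posed problem $Tx=y$ has to be stopped before the noise in the data dominates the iterates. For the Landweber iteration the effect of stopping is easy to quantify, because the iterates depend linearly on the data (cf. [3, Chapter 6]). Conjugate gradient type methods are much faster, but they are nonlinear, and their analysis is correspondingly harder.

For conjugate gradients applied to the normal equation (CG), Nemirovskii [12] showed that the discrepancy principle gives order-optimal accuracy. The *minimal error method* (ME) goes back to Craig [2] and was applied to ill-posed problems by King [11]. Hanke [5] found that the discrepancy principle can fail for ME, proposed another stopping rule, and proved that this rule is order-optimal [5, Theorem 5.1]; see also the monograph [6]. His proof takes two results from Nemirovskii's theory: the error bound for CG, and a lower bound for the smallest zero of the CG residual polynomial at the stopping index. It then estimates the distance between the ME and CG iterates by interlacing of zeros and a splitting of the spectrum.

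More recently, Hucker and Reiß [8] have reorganized the analysis of CG by interpolating between the iterates, and Hucker, Reiß, and Stark [9] have bounded the prediction error of CG by that of gradient flow. These papers are the closest precedents for a comparison with a linear method. Both rely on Nemirovskii's estimate of the residual in terms of the spectrum below the first zero of the residual polynomial. In a related direction, Gerth and Soodhalter [4] have written hybrid CG–Tikhonov iterates as filtered CG iterates in the Lanczos basis.

This note proves Hanke's theorem, for all smoothness exponents $\mu>0$ and all stopping parameters $\tau>1$, by comparing ME directly with the Landweber iteration. No result on CG and no theory of orthogonal polynomials is used. Sect. 2 recalls the algorithm and derives its two orthogonality relations. Sect. 3 shows that the Landweber iterates lie in the convex hull of the ME iterates. In Sect. 4 this is combined with the Cauchy–Schwarz inequality to bound the distance between the stopped ME iterate and any Landweber iterate with a small residual. The theorem follows in Sect. 5 from the textbook estimates for the Landweber iteration.

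Two ingredients are borrowed from the theory of Markov chains. Reading a three-term recurrence as a random walk is due to Karlin and McGregor [10]. The Cauchy–Schwarz step is the usual device for bounding return probabilities from below (cf. [1]); it is also equivalent to the extremal property of the Christoffel numbers from which Hanke derived his rule. I have not found the convex hull argument in the regularization literature.

## 2. THE MINIMAL ERROR METHOD

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between Hilbert spaces, let $y\in\mathcal R(T)$, and let $x^\dagger=T^\dagger y$ be the solution of $Tx=y$ of minimal norm. The available data $y^\delta\in\mathcal Y$ satisfy

$$\|y-y^\delta\|\le\delta,\qquad \delta>0. \tag{2.1}$$

The ME iterates $x_j$ for these data and their residuals $r_j=y^\delta-Tx_j$ are generated by Algorithm 1.

> $x_0=0,\quad r_0=y^\delta,\quad d_0=T^*r_0$
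>
> for $j=0,1,2,\dots$, as long as $d_j\ne0$:
>
> $\qquad\alpha_j=\|r_j\|^2/\|d_j\|^2$
>
> $\qquad x_{j+1}=x_j+\alpha_jd_j,\qquad r_{j+1}=r_j-\alpha_jTd_j$
>
> $\qquad\beta_{j+1}=\|r_{j+1}\|^2/\|r_j\|^2$
>
> $\qquad d_{j+1}=T^*r_{j+1}+\beta_{j+1}d_j$

ALGORITHM 1. The minimal error method

Let $m$ be the first index with $d_m=0$, and put $m=\infty$ if there is none. This covers both exact termination and breakdown. Since $r_j=0$ implies $d_j=0$, one has $r_j\neq0$ for $j<m$. With $\beta_0=0$ and $d_{-1}=0$,

$$T^*r_j=d_j-\beta_jd_{j-1},\qquad 0\le j\le m. \tag{2.2}$$

The only further property needed is the classical orthogonality of Hestenes and Stiefel [7]:

$$\langle r_i,r_j\rangle=0,\qquad\langle d_i,d_j\rangle=0,\qquad i\ne j. \tag{2.3}$$

To verify it, assume (2.3) for all indices up to some $j<m$. For $i\le j$ one finds, in turn,

$$\begin{aligned}
\langle r_{j+1},r_i\rangle&=\langle r_j,r_i\rangle-\alpha_j\langle d_j,\,d_i-\beta_id_{i-1}\rangle=0,\\
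\langle d_{j+1},d_i\rangle&=\alpha_i^{-1}\langle r_{j+1},\,r_i-r_{i+1}\rangle+\beta_{j+1}\langle d_j,d_i\rangle=0.
\end{aligned}$$

In each line the two terms vanish if $i<j$, and they cancel if $i=j$ by the definitions of $\alpha_j$ and $\beta_{j+1}$.

Hanke's stopping rule monitors the decreasing sequence

$$\rho_j=\Big(\sum_{i=0}^j\|r_i\|^{-2}\Big)^{-1/2},\qquad 0\le j\le m, \tag{2.4}$$

where $\rho_j=0$ if $r_j=0$. It is convenient to measure the steps of the iteration against these numbers, by setting

$$\gamma_j=\frac{\|x_{j+1}-x_j\|^2}{\rho_j^2}=\frac{\alpha_j\|r_j\|^2}{\rho_j^2}\quad(j<m),\qquad s_j=\sum_{i<j}\gamma_i\quad(j\le m). \tag{2.5}$$

## 3. A CONVEXITY RESULT

Let $h>0$ satisfy $h\|T\|^2\le1$. The Landweber iteration with step size $h$ is

$$z_0=0,\qquad z_{n+1}=L(z_n),\qquad L(z)=z+hT^*(y^\delta-Tz).$$

It serves only as a tool in the proof and is never computed.

**Lemma 3.1.** *Let $n\ge0$ and $N=\min\{n,m\}$. There are weights $\pi_0,\dots,\pi_N\ge0$ with sum one such that*

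$$z_n=\sum_{j=0}^N\pi_jx_j,\qquad\sum_{j=0}^N\pi_js_j\le nh. \tag{3.1}$$

*Proof.* Put $u_j=h/\alpha_j$ and $v_j=h\beta_j/\alpha_{j-1}$, except that $v_0=0$ and, if $m$ is finite, $u_m=0$. Terms with one of these two zero coefficients are to be omitted below. By (2.2),

$$L(x_j)=x_j+hd_j-h\beta_jd_{j-1}=u_jx_{j+1}+(1-u_j-v_j)\,x_j+v_jx_{j-1}. \tag{3.2}$$

This is a convex combination. Indeed, $u_j,v_j\ge0$, both vanish if $r_j=0$, and (2.2) and (2.3) give

$$(u_j+v_j)\|r_j\|^2=h\|d_j\|^2+h\beta_j^2\|d_{j-1}\|^2=h\|T^*r_j\|^2\le\|r_j\|^2 .$$

The same combination of the numbers $s_j$ satisfies

$$u_js_{j+1}+(1-u_j-v_j)\,s_j+v_js_{j-1}=s_j+u_j\gamma_j-v_j\gamma_{j-1}\le s_j+h. \tag{3.3}$$

For $j=m$ this is clear because $u_m=0$. For $j<m$ it follows from (2.5) and (2.4), with $\rho_{-1}^{-2}=0$, since

$$u_j\gamma_j-v_j\gamma_{j-1}=h\|r_j\|^2\big(\rho_j^{-2}-\rho_{j-1}^{-2}\big)=h.$$

Now (3.1) holds for $n=0$ with $\pi_0=1$. If it holds for $n$, then $z_{n+1}=\sum_j\pi_jL(x_j)$ because $L$ is affine. Inserting (3.2) represents $z_{n+1}$ as a convex combination of the $x_j$ with $j\le\min\{n+1,m\}$. By (3.3), the corresponding mean of the $s_j$ is at most $nh+h$. $\square$

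*Remark.* The weights $\pi_j$ are the distribution after $n$ steps of a random walk that starts at $0$ and moves from $j$ to $j+1$ and $j-1$ with probabilities $u_j$ and $v_j$. The expected time it needs to reach $j$ is $s_j/h$. This motivates (2.5), but it will not be used.

## 4. THE STOPPING RULE

The rule of [5] reads as follows in the notation (2.4).

**Stopping Rule 4.1.** Given $\tau>1$, let $k=k(\delta)$ be the first index for which $\rho_k\le\tau\delta$, that is, for which $r_k=0$ or $\sum_{i=0}^k\|r_i\|^{-2}\ge(\tau\delta)^{-2}$.

From now on let

$$\eta=\frac{\tau-1}{2},\qquad\kappa=\Big(\frac{\tau^3}{\eta}\Big)^{1/2}.$$

**Proposition 4.2.** *Suppose that the Landweber iterate $z_n$ satisfies $\|y^\delta-Tz_n\|\le(1+\eta)\delta$. Then Stopping Rule 4.1 terminates at an index $k\le\min\{n,m\}$, and*

$$\|x_k-z_n\|\le\kappa\sqrt{nh}\;\delta .$$

*Proof.* Take the weights of Lemma 3.1 and put $a_j=\sum_{i>j}\pi_i$, so that $0\le a_j\le1$ and $a_N=0$. Summation by parts turns (3.1) into

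$$z_n=\sum_{j<N}a_j(x_{j+1}-x_j),\qquad\sum_{j<N}a_j\gamma_j\le nh. \tag{4.1}$$

The residual $y^\delta-Tz_n=\sum_i\pi_ir_i$ is an orthogonal sum. Hence the Cauchy–Schwarz inequality and (2.4) yield, for $j\le N$,

$$(1-a_j)\rho_j=\rho_j\sum_{i\le j}\pi_i\le\Big(\sum_{i\le j}\pi_i^2\|r_i\|^2\Big)^{1/2}\le\|y^\delta-Tz_n\|\le(\tau-\eta)\delta. \tag{4.2}$$

Taking $j=N$ gives $\rho_N\le\tau\delta$, so the rule terminates with $k\le N$.

The steps $x_{j+1}-x_j$ are orthogonal, with squared norms $\rho_j^2\gamma_j$. Therefore

$$\|x_k-z_n\|^2=\sum_{j<k}(1-a_j)^2\rho_j^2\,\gamma_j+\sum_{k\le j<N}a_j^2\rho_j^2\,\gamma_j. \tag{4.3}$$

For $j<k$ one has $\rho_j>\tau\delta$, and (4.2) forces

$$a_j\ge\eta/\tau,\qquad j<k. \tag{4.4}$$

Using (4.2) once more, $(1-a_j)^2\rho_j^2\le\tau^2\delta^2\le\kappa^2\delta^2a_j$ for these $j$. For $j\ge k$ one has $\rho_j\le\tau\delta$, and so $a_j^2\rho_j^2\le\tau^2\delta^2a_j\le\kappa^2\delta^2a_j$. Thus (4.3) is at most $\kappa^2\delta^2\sum_{j<N}a_j\gamma_j$, which is at most $\kappa^2\delta^2nh$ by (4.1). $\square$

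## 5. ORDER-OPTIMAL ERROR BOUNDS

It remains to choose the Landweber iterate. The following is [5, Theorem 5.1], with an explicit constant.

**Theorem 5.1.** *Let $y\in\mathcal R(T)$, let $y^\delta$ satisfy (2.1), and fix $\tau>1$. Then Stopping Rule 4.1 terminates the ME iteration at a finite index $k(\delta)$, before any breakdown. If $T^\dagger y=(T^*T)^\mu w$ with $\mu>0$ and $\|w\|=\omega$, then*

$$\|T^\dagger y-x_{k(\delta)}\|\le c\;\omega^{\frac1{2\mu+1}}\,\delta^{\frac{2\mu}{2\mu+1}}, \tag{5.1}$$

*where*

$$c=\eta^{\frac{2\mu}{2\mu+1}}+(1+\kappa)\big(\mu+\tfrac12\big)^{1/2}\,\eta^{-\frac1{2\mu+1}}$$

*depends only on $\mu$ and the fixed parameter $\tau$.*

*Proof.* Let $t>0$ be any number with

$$\|e^{-tTT^*}y\|\le\eta\delta. \tag{5.2}$$

Such numbers exist because $y\perp\mathcal N(T^*)$. Choose a positive integer $n\ge t\|T\|^2$ and put $h=t/n$. Let $p(\lambda)=(1-h\lambda)^n$ and $q(\lambda)=(1-p(\lambda))/\lambda$. Then $z_n=q(T^*T)T^*y^\delta$, so that

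$$y^\delta-Tz_n=p(TT^*)y^\delta,\qquad x^\dagger-z_n=p(T^*T)x^\dagger+q(T^*T)T^*(y-y^\delta).$$

On $[0,\|T\|^2]$ one has $0\le p(\lambda)\le e^{-t\lambda}$ and, by Bernoulli's inequality, $\lambda q(\lambda)^2=(1-p(\lambda))\,q(\lambda)\le t$. The spectral theorem therefore gives

$$\|y^\delta-Tz_n\|\le\delta+\eta\delta,\qquad\|x^\dagger-z_n\|\le\|e^{-tT^*T}x^\dagger\|+\sqrt t\,\delta .$$

By Proposition 4.2 the rule terminates at a finite index $k\le m$, and

$$\|x^\dagger-x_k\|\le\|e^{-tT^*T}x^\dagger\|+(1+\kappa)\sqrt t\,\delta. \tag{5.3}$$

Now let $x^\dagger=(T^*T)^\mu w$. If $\omega=0$, then $\|r_0\|\le\delta$, so $k=0$ and $x_k=x^\dagger=0$. Otherwise put $\nu=\mu+\frac12$. Since $\lambda^\sigma e^{-t\lambda}\le(\sigma/t)^\sigma$ for $\lambda\geq0$ and $\sigma>0$,

$$\|e^{-tTT^*}y\|=\|(T^*T)^\nu e^{-tT^*T}w\|\le(\nu/t)^\nu\omega,\qquad\|e^{-tT^*T}x^\dagger\|\le(\nu/t)^\mu\omega .$$

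Hence $t=\nu\,(\omega/(\eta\delta))^{1/\nu}$ satisfies (5.2), and with this value (5.3) gives (5.1). $\square$

*Remark.* In [5], too, $\tau$ is fixed and enters the constant. This cannot be avoided: for $T=1$ on $\mathbb R$, $y=y^\delta=1$, and $\delta=1/\tau$, the rule stops at $k=0$, which forces $c\ge\tau^{2\mu/(2\mu+1)}$.

This completes the proof of Hanke's theorem. Two further known results come out of the same argument. The first is convergence without any smoothness assumption.

**Corollary 5.2.** *For every $y\in\mathcal R(T)$ and $\tau>1$, one has $x_{k(\delta)}\to T^\dagger y$ as $\delta\to0$, uniformly over all $y^\delta$ satisfying (2.1).*

*Proof.* As $t\to\infty$, dominated convergence and $x^\dagger\perp\mathcal N(T)$ show that $\|e^{-tT^*T}x^\dagger\|\to0$ and

$$\sqrt t\,\|e^{-tTT^*}y\|=\|(tT^*T)^{1/2}e^{-tT^*T}x^\dagger\|\to0.$$

Given $\varepsilon>0$, the choice $t=\varepsilon^2/\delta^2$ therefore satisfies (5.2) for all small $\delta$. The right-hand side of (5.3) then tends to $(1+\kappa)\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

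The second is Nemirovskii's bound [12] for an exactly known operator, which was the starting point of the proof in [5]. The CG iterate $X_j$ minimizes $\|y^\delta-Tx\|$ over the Krylov subspace $\mathcal K_j=\operatorname{span}\{(T^*T)^iT^*y^\delta:0\le i<j\}$. The discrepancy principle selects the first $j$ with $\|y^\delta-TX_j\|\le\tau\delta$.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, the discrepancy principle stops CG at the same index $k=k(\delta)$, and $X_k$ satisfies (5.1) with $1+2\kappa$ in place of $1+\kappa$ in the constant.*

*Proof.* For $j\le m$ the space $\mathcal K_j$ is spanned by $d_0,\dots,d_{j-1}$, so it is the affine hull of $x_0,\dots,x_j$. An affine combination $\sum_{i\le j}\xi_ix_i$ has squared residual norm $\sum_{i\le j}|\xi_i|^2\|r_i\|^2$. The minimum is $\rho_j^2$, attained at $\xi_i=\rho_j^2/\|r_i\|^2$, or at $x_j$ if $r_j=0$. Thus $\|y^\delta-TX_j\|=\rho_j$, which is Hanke's identity [5, (2.10)], and the two stopping indices agree. Summation by parts also gives

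$$x_k-X_k=\sum_{j<k}\frac{\rho_k^2}{\rho_j^2}\,(x_{j+1}-x_j).$$

With $t=nh$ as in the proof of Theorem 5.1, it follows from (4.4) and (4.1) that

$$\|x_k-X_k\|^2=\sum_{j<k}\frac{\rho_k^4}{\rho_j^2}\,\gamma_j\le\tau^2\delta^2\sum_{j<k}\gamma_j\le\kappa^2\delta^2\sum_{j<k}a_j\gamma_j\le\kappa^2\delta^2t .$$

So (5.3) holds for $X_k$ with $1+2\kappa$ in place of $1+\kappa$, and the proof ends as before. $\square$
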